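# The Price of Anonymity in Resilient Federated Learning: Exponential Round Complexity Under Perfect Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many resilient federated learning (FL) algorithms filter the messages of each round without recording who sent them. We determine what this design costs. We consider a server that broadcasts one model per round to $n$ stateless agents, which return exact loss values and gradients. All regular losses are smooth and strongly convex, with condition number at most $\kappa$, and they have the same minimizer in $\mathbb R^m$. A server that tracks the senders converges to this minimizer in polynomially many rounds, despite any fixed adversarial minority. We prove that a server that uses only the unordered replies needs $\exp(\Omega(\sqrt{\kappa/\log\kappa}))$ rounds, in the worst case, to reduce the initial error by more than one percent. This holds for every fixed positive fraction of adversaries when $n\ge\kappa$ and $m\ge\kappa^2$, even for randomized servers with unlimited memory and computation. If the attacked agents can change at every round, then $\exp(\Omega(\kappa))$ rounds are needed even when the senders are known. A deterministic algorithm matches both exponents up to factors logarithmic in $\kappa$ and $n$.**

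***Index Terms*—Adversarial attacks, distributed optimization, lower bounds, redundancy, resilient federated learning (FL).**

## I. Introduction

In federated learning (FL), a server trains a model on data that remain with $n$ agents. In its basic form, the server broadcasts a model and each agent answers with the gradient of its local loss. Up to $F$ answers may be forged, and one forged answer is enough to control their average.

There are two main defenses. The first follows each agent over time and isolates those that misbehave [2]. The second replaces the average with a filter, such as the trimmed average or median [3], Krum [4], Bulyan [5], or nearest neighbor mixing [6]. These filters are *anonymous*: they depend on the collection of received vectors and not on the senders. They therefore need no records about the agents.

Kaheni et al. [1] also seek resilience without detection. Their selective trimmed average (SETA) is intended to confine the model to the smallest hypercube containing the minimizers of all groups of $n-2F$ regular agents. They propose to judge a resilient algorithm by whether it finds the exact optimum under the $2F$-redundancy property of [7], in which case the hypercube contains only optimal models. This suggests the question studied here: *can an algorithm pass this test efficiently if it keeps no track of the agents?*

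Existing results do not answer this question. Exact optimization under redundancy is possible when agents disclose their entire losses [7], [8]. The guarantees of gradient filters in [7] and [9] require $F/n$ to decrease with the condition number. The impossibility theorem of [9] applies to all algorithms, but it uses instances whose optimum cannot be identified. Boudou et al. [10] show that nonaffine aggregation destroys monotonicity. This rules out a common convergence argument, but not a server that uses past replies in another way. Adversaries whose identities change are studied in [11] for stochastic gradients.

In this article, we show that the answer is negative, and we find the cost up to logarithmic factors in the exponent. The server broadcasts one model per round, and the agents are stateless and reply with exact values and gradients. Every regular loss is smooth and strongly convex with condition number at most $\kappa$, and all of them have the same minimizer. Table I summarizes the results.

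**TABLE I. Worst-case rounds needed to halve the initial error, for a fixed adversarial fraction in $(0,1/2)$, $\kappa\le n\le\kappa^{O(1)}$, and dimension $m\ge\kappa^2$**

| Adversaries | Senders used | Lower bound | Upper bound |
|---|---|---|---|
| Fixed | Yes | – | $O(n\sqrt\kappa\log\kappa)$ |
| Fixed | No | $\exp(\Omega(\sqrt{\kappa/\log\kappa}))$ | $\exp(O(\sqrt\kappa\log^2\kappa))$ |
| Mobile | Yes or no | $\exp(\Omega(\kappa))$ | $\exp(O(\kappa\log^2\kappa))$ |

The closest earlier result is due to Karimireddy et al. [12]. They prove that permutation-invariant algorithms have an error floor, which they remove with momentum kept by the agents. Our results differ in three ways.

1) Their obstruction is sampling noise and disappears with exact gradients. Our replies contain no noise.
2) Our instances satisfy the strongest form of redundancy, and an anonymous server can solve them to any accuracy. The obstruction is the number of rounds.
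3) We determine the exponent of this number, which is different for fixed and mobile adversaries.

The proofs use three known devices: the chain of affine functions of Nemirovski and Yudin [13], local smoothing as in [14], and a wall function that hides a direction, as in Bubeck et al. [15]. The new step is a family of exponentially many losses that has only a short list of possible gradients at each model. We embed this family so that a small adversarial minority can always complete the list.

The main contributions are as follows.

1) We prove an exponential lower bound for all anonymous servers in the above model (Theorem 3).
2) We prove a larger lower bound against mobile adversaries (Theorem 2).
3) We give a deterministic algorithm with matching exponents, up to logarithmic factors (Theorem 1).

Section II collects preliminary facts. Section III introduces the learning problem, and Section IV describes the attacks and the algorithm. Section V contains the analysis, and Section VI concludes.

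### A. Notation

Norms are Euclidean, and $\partial g$ is the subdifferential of $g$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $[k]=\{1,\dots,k\}$. When a vector $\mathbf p$ is split into two parts, they are denoted by $\mathbf x(\mathbf p)$ and $\mathbf y(\mathbf p)$.

## II. Preliminaries

### A. Smoothing a Maximum

Let $g$ be the maximum of finitely many real-valued convex functions, called *pieces*. A piece is *active* at $\mathbf p$ if its value there is $g(\mathbf p)$. Given $\mu>0$, define

$$\mathcal Mg(\mathbf w)=\min_{\mathbf p}\{g(\mathbf p)+5\|\mathbf w-\mathbf p\|^2\}+\tfrac\mu2\|\mathbf w\|^2 .\tag{1}$$

The minimizer is denoted by $\operatorname{prox}_g(\mathbf w)$.

*Lemma 1 [16, Chs. 3 and 6]:* The point $\mathbf p=\operatorname{prox}_g(\mathbf w)$ is the unique solution of

$$10(\mathbf w-\mathbf p)\in\partial g(\mathbf p).\tag{2}$$

The set $\partial g(\mathbf p)$ is the convex hull of the subdifferentials of the active pieces. The function $\mathcal Mg$ is $\mu$-strongly convex and $(10+\mu)$-smooth, and $\nabla\mathcal Mg(\mathbf w)=10(\mathbf w-\mathbf p)+\mu\mathbf w$.

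### B. Ancillary Lemmas

*Lemma 2 [17, Sec. 2.1.5], [18, Th. 3.18]:* Let $f$ be $\mu$-strongly convex and $L$-smooth, with minimizer $\mathbf w^*$, and let $\kappa=L/\mu$.

1) A gradient step of size $2/(L+\mu)$ multiplies the distance to $\mathbf w^*$ by at most $(\kappa-1)/(\kappa+1)\le e^{-2/\kappa}$.
2) Nesterov's accelerated method uses one gradient per step and satisfies $\|\mathbf w_K-\mathbf w^*\|^2\le(\kappa+1)e^{-K/\sqrt\kappa}\|\mathbf w_0-\mathbf w^*\|^2$.

*Lemma 3 [19]:* Let $X_j$ be independent variables with zero mean, each taking values in an interval of length $\ell_j$. Then $\Pr(\sum_jX_j\ge t)\le\exp(-2t^2/\sum_j\ell_j^2)$ for $t>0$.

## III. Federated Learning Problem Under Perfect Redundancy

Each regular agent $i$ holds a loss $f_i:\mathbb R^m\to\mathbb R$. The server wants to minimize the sum of the regular losses.

*Assumption 1:* Every regular loss is $\mu$-strongly convex and $L$-smooth, and all regular losses have the same minimizer $\mathbf w^*$. The server knows $\mu$ and $L$. We set $\kappa=L/\mu$.

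In one *round*, the server broadcasts a model $\mathbf w$ and each regular agent returns the *reply* $(f_i(\mathbf w),\nabla f_i(\mathbf w))$. The server may choose its queries and its output $\hat{\mathbf w}$ as arbitrary randomized functions of its past observations. The initial model is $\mathbf 0$, so the initial error is $\|\mathbf w^*\|$.

*Remark 1:* Under Assumption 1, every nonempty group of regular agents has the minimizer $\mathbf w^*$. Thus $2F$-redundancy holds, and the hypercube of [1] is the single point $\mathbf w^*$. A lower bound for these instances also applies to every larger class of instances.

## IV. Resilient Federated Learning Problem and Algorithm Design

Let $1\le F<n/2$. The adversary sees the query and the true replies before it answers, as it can in the shared memory of [1]. We distinguish three settings.

1) *Tracked:* A fixed, unknown set of at most $F$ agents sends arbitrary replies. The server knows the sender of each reply.
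2) *Anonymous:* The adversaries are fixed as above, but the server uses only the multiset of the $n$ replies of each round.
3) *Mobile:* All $n$ agents hold losses that satisfy Assumption 1. In each round, the adversary replaces at most $F$ replies of its choice. The server knows the senders.

The anonymous setting includes the filters of [3]–[6], with ties broken independently of the senders, when they are applied to gradients at the broadcast model. It also includes any combination of them with server momentum, acceleration, line search, or cutting planes.

### A. Explore-and-Verify Algorithm

The *score* of a queried model is the $(F+1)$th largest norm among the received gradients. For a target accuracy $\varepsilon\in(0,1)$, set

$$J=\lceil\log_2(\kappa/\varepsilon)\rceil,\qquad K=\lceil\sqrt\kappa\ln(8\kappa^3)\rceil,\qquad K'=\lceil\tfrac\kappa2\ln(2\kappa)\rceil .$$

**Algorithm 1: Explore and Verify**

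Query $\mathbf w=\mathbf 0$ and let $\nu$ be its score. Repeat the following phases until $J$ updates have been accepted, and return $\mathbf w$.

*Phase 1 – Exploration.* Generate candidates, starting from $\mathbf w$.

- Tracked setting: choose an agent that is not isolated, and run $K$ accelerated steps with its gradients.
- Anonymous setting: run $K$ accelerated steps, branching at each step over all $n$ replies.
- Mobile setting: run $K'$ gradient steps of size $2/(L+\mu)$, branching at each step over any $F+1$ replies.

*Phase 2 – Verification.* Query the final point of every branch. Let $\mathbf w'$ be one with the smallest score $\nu'$.

*Phase 3 – Update.* If $\nu'\le\nu/2$, accept the update $(\mathbf w,\nu)\leftarrow(\mathbf w',\nu')$. Otherwise, isolate the chosen agent.

## V. Mathematical Analysis

We first analyze Algorithm 1. We then construct losses that hide their minimizer and use them for the two lower bounds.

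### A. Convergence of the Algorithm

*Theorem 1:* Let Assumption 1 hold and $1\le F<n/2$. Algorithm 1 returns a model with $\|\mathbf w-\mathbf w^*\|\le\varepsilon\|\mathbf w^*\|$. The number of rounds is at most

$$1+(K+1)(J+F),\qquad 1+2Jn^{K},\qquad 1+2J(F+1)^{K'}$$

in the tracked, anonymous, and mobile settings, respectively.

*Proof:* At least $n-F\ge F+1$ replies are true, and any $F+1$ replies include a true one. Hence, the score $\nu$ of any model $\mathbf w$ satisfies

$$\mu\|\mathbf w-\mathbf w^*\|\le\nu\le L\|\mathbf w-\mathbf w^*\|.\tag{3}$$

In the anonymous setting, some branch uses the gradients of the same regular agent at every step. In the mobile setting, some branch uses only true gradients, possibly of different agents. Since all losses have the same minimizer, Lemma 2 shows in both cases that this branch reduces the distance to $\mathbf w^*$ by a factor of at least $2\kappa$. By (3), its final score is at most $\nu/2$, so the update is accepted.

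The same argument applies in the tracked setting whenever the chosen agent is regular. Thus only adversaries are isolated, and at most $F$ updates are rejected.

After $J$ accepted updates, (3) gives $\|\mathbf w-\mathbf w^*\|\le\kappa2^{-J}\|\mathbf w^*\|\le\varepsilon\|\mathbf w^*\|$. Finally, a complete tree with branching $b\ge2$ and depth $h$ has at most $2b^h$ nodes, which gives the round counts. ∎

### B. Hiding the Minimizer

Fix $\beta\in(0,1/2)$, and suppose that $F\ge\beta n$. Let

$$k=\lceil4/\beta\rceil+1\ge10,\qquad d\ge3,\qquad D\ge625k^2d,\qquad\tau=22kd,$$

where the integers $d$ and $D$ will be chosen later. Write the model as $\mathbf w=(\mathbf x,\mathbf y)$, with $\mathbf y\in\mathbb R^{kD}$. The coordinates of $\mathbf y$ are called *slots* and form $D$ blocks of size $k$.

In each block, independently, one uniformly random slot is declared *false*. The other slots are *true*. Define $\mathbf b\in\mathbb R^{kD}$ by

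$$b_r=-22\sqrt d\ \text{ for true } r,\qquad b_r=22(k-1)\sqrt d\ \text{ for false } r .$$

Then $\mathbf b$ has zero mean, and

$$\|\mathbf b\|^2=484\,d\,k(k-1)D,\qquad\|\mathbf b\|\ge25\tau\ge\tau+2d.\tag{4}$$

Call a vector $\mathbf y$ *exposed* if $\langle\mathbf y,\mathbf b\rangle>\tau\|\mathbf y\|$. For a fixed unit vector with blocks $\mathbf e_j$, the contribution of block $j$ to its inner product with $\mathbf b$ lies in an interval of length at most $22k\sqrt{2d}\,\|\mathbf e_j\|$. Lemma 3 therefore gives

$$\Pr(\mathbf y\text{ is exposed})\le e^{-d}\quad\text{for every fixed }\mathbf y.\tag{5}$$

The *secret* is a random vector $\mathbf a=(\mathbf x^*,\mathbf b)$. The part $\mathbf x^*$ will be specified later. Its norm will be nonrandom and at most $\|\mathbf b\|/25$. Put

$$\theta=\frac d{\|\mathbf a\|^2},\qquad\mu=\frac\theta{1-\theta/10},\qquad\mathbf w^*=(1-\theta/10)\,\mathbf a .$$

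These values of $\theta$ and $\mu$, and the norm of $\mathbf w^*$, do not depend on the secret. Every function (1) now has condition number at most

$$(10+\mu)/\mu=10\|\mathbf a\|^2/d.\tag{6}$$

Multiplying all losses by a constant gives any other prescribed value of $\mu$. Unused coordinates are handled by adding $\mu/2$ times their squared norm to every loss.

We use the convex pieces

$$\begin{aligned}
S_r(\mathbf w)&=\sqrt d\,y_r+18d,\\
W(\mathbf w)&=\|\mathbf y\|-\tau-4d,\\
W_{\mathbf b}(\mathbf w)&=\max\{\langle\mathbf e,\mathbf y\rangle:\|\mathbf e\|\le1,\ \langle\mathbf e,\mathbf b\rangle\le\tau\}-\tau-4d,\\
E(\mathbf w)&=-\theta\langle\mathbf a,\mathbf w\rangle-3d .
\end{aligned}$$

The piece $S_r$ moves an agent along its own slot. The wall $W$ does not depend on the secret, whereas $W_{\mathbf b}\le W$ has an opening in the direction of $\mathbf b$. The piece $E$ fixes the minimizer.

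Let $h$ be a maximum of finitely many further convex pieces that depend only on $\mathbf x$. There may be none, in which case $h=-\infty$. Define

$$g=\max\{S_r,W,h\},\qquad\hat g=\max\{S_r,W_{\mathbf b},E,h\}.\tag{7}$$

Finally, let $\mathcal Q(\mathbf w)$ be the set of slots with $y_r\le-\sqrt d$ if $\|\mathbf y\|\le25kd$, and let it be empty otherwise. Clearly,

$$|\mathcal Q(\mathbf w)|\le625k^2d.\tag{8}$$

*Lemma 4:* Let $\mathbf p=\operatorname{prox}_g(\mathbf w)$ and $\gamma=g(\mathbf p)$.

1) If $r$ is true and $h(\mathbf a)\le-4d$, then $\mathcal M\hat g$ is minimized at $\mathbf w^*$. The function $\mathcal M\max\{W_{\mathbf b},E\}$ is also minimized at $\mathbf w^*$.
2) If $\gamma\le16d$, then $r\in\mathcal Q(\mathbf w)$.
3) Suppose that $\gamma\ge-2d$, that $\mathbf y(\mathbf p)$ is not exposed, and that $-\theta\langle\mathbf x^*,\mathbf x(\mathbf p)\rangle\le(\gamma+2d)/2$. Then $\mathcal M\hat g$ and $\mathcal Mg$ have the same value and gradient at $\mathbf w$.

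*Proof:* 1) We have $E(\mathbf a)=S_r(\mathbf a)=-4d$ and $W_{\mathbf b}(\mathbf a)\le-4d$. Thus $E$ is active at $\mathbf a$ in both maxima, and $-\theta\mathbf a$ is a subgradient there. Since $10(\mathbf w^*-\mathbf a)=-\theta\mathbf a$, condition (2) shows that the proximal point of $\mathbf w^*$ is $\mathbf a$. The gradient at $\mathbf w^*$ is then $-\theta\mathbf a+\mu\mathbf w^*=\mathbf 0$.

2) The $\mathbf y$-part of every subgradient of $g$ has norm at most $\sqrt d$. Hence, $\|\mathbf y-\mathbf y(\mathbf p)\|\le\sqrt d/10$. The inequality $S_r(\mathbf p)\le16d$ gives $y_r(\mathbf p)\le-2\sqrt d$, and so $y_r\le-\sqrt d$. The inequality $W(\mathbf p)\le16d$ gives $\|\mathbf y\|\le\tau+21d\le25kd$.

3) Put $t=\gamma+2d\ge0$. From $W(\mathbf p)\le\gamma$, we get $\|\mathbf y(\mathbf p)\|\le t+\tau+2d$. By (4) and $\theta\le d/\|\mathbf b\|^2$,

$$-\theta\langle\mathbf b,\mathbf y(\mathbf p)\rangle\le\frac d{\|\mathbf b\|}(t+\tau+2d)\le\frac t2+d .$$

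It follows that $E(\mathbf p)\le t-2d=\gamma$. Since $W_{\mathbf b}\le W$, we have $\hat g(\mathbf p)\le\gamma$.

Suppose that $W$ is active at $\mathbf p$. Then $\mathbf y(\mathbf p)\ne\mathbf 0$, because otherwise $W(\mathbf p)<0<S_r(\mathbf p)$. As $\mathbf y(\mathbf p)$ is not exposed, its direction is admissible in the definition of $W_{\mathbf b}$. Therefore, $W_{\mathbf b}(\mathbf p)=W(\mathbf p)$ and $\nabla W(\mathbf p)\in\partial W_{\mathbf b}(\mathbf p)$.

Every other piece of $g$ is also a piece of $\hat g$. Thus $\hat g(\mathbf p)=\gamma$ and $\partial g(\mathbf p)\subseteq\partial\hat g(\mathbf p)$. By (2), the two functions have the same proximal point at $\mathbf w$, and the claim follows from Lemma 1. ∎

*Lemma 5:* Suppose that there is a *reference observation* $G(\mathbf w)$, independent of the secret, with the following property. For every fixed $\mathbf w$, with probability at least $1-\pi$ over the secret, the adversary can make the server observe $G(\mathbf w)$. Then, for every algorithm with at most $T$ rounds, there are a secret and an attack for which

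$$\|\hat{\mathbf w}-\mathbf w^*\|\ge0.99\|\mathbf w^*\|\tag{9}$$

with probability at least $1-T\pi-e^{-d}$.

*Proof:* Let the adversary produce $G(\mathbf w)$ whenever it can. Fix the random choices of the algorithm and run it on $G$. The resulting queries and output $\hat{\mathbf w}$ do not depend on the secret. By a union bound and (5), with probability at least $1-T\pi-e^{-d}$, the actual execution coincides with this run and $\mathbf y(\hat{\mathbf w})$ is not exposed.

A vector that is not exposed is at distance at least $s\sqrt{\|\mathbf b\|^2-\tau^2}$ from $s\mathbf b$, for any $s>0$. Take $s=1-\theta/10$. Since $\tau$ and $\|\mathbf x^*\|$ are at most $\|\mathbf b\|/25$,

$$\frac{\|\hat{\mathbf w}-\mathbf w^*\|^2}{\|\mathbf w^*\|^2}\ge\frac{\|\mathbf b\|^2-\tau^2}{\|\mathbf b\|^2+\|\mathbf x^*\|^2}\ge\frac{624}{626}>0.99^2 .$$

Averaging over the random choices of the algorithm gives the required secret. ∎

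### C. Mobile Adversaries

*Theorem 2:* For every $\beta\in(0,1/2)$ there are $c,s_0>0$ with the following property. Let $\beta n\le F<n/2$ and $s=\min\{\kappa,n,m\}\ge s_0$. Consider any randomized algorithm that uses at most $e^{cs}$ rounds in the mobile setting. There are losses satisfying Assumption 1, with $\mathbf w^*\ne\mathbf 0$, and an attack such that (9) holds with probability at least $0.99$.

*Proof:* Omit the $\mathbf x$-part, so that $\mathbf a=\mathbf b$ and $h=-\infty$. Take $D=625k^2d$ and $d=\lfloor c_1s\rfloor$. By (4) and (6), a sufficiently small $c_1=c_1(\beta)$ ensures that the condition number is at most $\kappa$, that $kD\le m$, and that $2D\le\beta n/2$.

Assign the agents to slots independently of the secret, with at most $n/(kD)+1$ agents per slot. An agent in a true slot $r$ holds $\mathcal M\max\{S_r,W_{\mathbf b},E\}$. An agent in a false slot holds $\mathcal M\max\{W_{\mathbf b},E\}$. By Lemma 4, these losses satisfy Assumption 1.

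In the reference observation, every agent in slot $r$ sends the reply of $\mathcal M\max\{S_r,W\}$. Fix $\mathbf w$. The $kD$ corresponding proximal points do not depend on the secret. By (5), with probability at least $1-kDe^{-d}$, none of them has an exposed $\mathbf y$-part.

On this event, parts 2) and 3) of Lemma 4 show that every true slot outside $\mathcal Q(\mathbf w)$ already gives its reference reply. There are $D$ false slots and, by (8), at most $D$ slots in $\mathcal Q(\mathbf w)$. The number of replies to be replaced is therefore at most

$$2D\Big(\frac n{kD}+1\Big)=\frac{2n}k+2D\le\beta n\le F .$$

Apply Lemma 5 with $\pi=kDe^{-d}$ and $T\le e^{d/2}$. For $s\ge s_0(\beta)$, we have $T\pi+e^{-d}\le0.01$. The theorem follows with $c=c_1/4$. ∎

### D. Anonymous Servers

Fixed adversaries cannot alter regular replies. They can only add replies of their own. We therefore need to predict all regular replies with a list of size $n$, including those of the agents in $\mathcal Q(\mathbf w)$. To this end, we let these agents descend along a secret path in a binary tree.

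The *nodes* of the tree are the binary strings $v$ of length $1\le|v|\le d$. Write $u\prec v$ if $u$ is a proper prefix of $v$. An *antichain* is a set of nodes none of which is a proper prefix of another. The *leaves* are the nodes of length $d$.

Let $\omega=1/(325d)$ and $m_0=\lceil3d/\omega^2\rceil$. There are $2^d$ unit vectors in $\mathbb R^{m_0}$ whose pairwise inner products have absolute value at most $\omega$. Indeed, by Lemma 3, normalized random sign vectors fail with probability at most $2^{2d}e^{-3d/2}<1$.

Using a separate copy of $\mathbb R^{m_0}$ for each length, we obtain unit vectors $\mathbf u_v\in\mathbb R^{dm_0}$. They are orthogonal for nodes of different lengths, and $|\langle\mathbf u_v,\mathbf u_{v'}\rangle|\le\omega$ whenever $v\ne v'$. For $\mathbf x\in\mathbb R^{dm_0}$, write $x_v=\langle\mathbf u_v,\mathbf x\rangle$.

Choose a uniformly random leaf $\lambda$, independently of $\mathbf b$, and set

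$$\mathbf x^*=5d\sum_{v\preceq\lambda}\mathbf u_v,\qquad M=\lceil1300\,d\ln d\rceil,\qquad D=625k^2dM .$$

Then $\|\mathbf x^*\|^2=25d^3$. Since $D\ge d^2$, equation (4) gives $\|\mathbf x^*\|\le\|\mathbf b\|/25$, as required.

Introduce the pieces

$$C_v(\mathbf w)=-x_v-|v|,\qquad A(\mathbf w)=2\max_{\mathcal A}\sum_{v\in\mathcal A}|x_v|-16d,$$

where $\mathcal A$ ranges over the antichains with at most $65d$ nodes. For a node $v$, define

$$h_v=\max\{A,\ \max_{u\preceq v}C_u\},\qquad h_\emptyset=A .$$

Let $g_{r,v}$ and $\hat g_{r,v}$ be the functions (7) with $h=h_v$.

A regular agent in a true slot $r$ will hold $\mathcal M\hat g_{r,\lambda}$. For $v\preceq\lambda$, we have $C_v(\mathbf a)\le-5d$. An antichain contains at most one prefix of $\lambda$, so

$$A(\mathbf a)\le2(5d+65d\cdot5d\omega)-16d=-4d .$$

By Lemma 4, all these losses are minimized at $\mathbf w^*$.

We need three definitions, each relative to a given $\mathbf x$.

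1) A node $v$ is *heavy* if $|x_v|\ge1/2$, and *light* otherwise.
2) The vector $\mathbf x$ is *tame* if $\sum_{v\in\mathcal A}|x_v|\le32d$ for every antichain $\mathcal A$ of heavy nodes.
3) A node $v$ is *relevant* if

$$x_u\ge x_v+|v|-|u|-\tfrac12\quad\text{for all }u\prec v.\tag{10}$$

The next lemma keeps the list short, although the tree has $2^d$ leaves.

*Lemma 6:* If $\mathbf x$ is tame, there are at most $M$ relevant nodes.

*Proof:* We first count the heavy relevant nodes. Divide them according to the sign of $x_v$ and the band $\ell\le|x_v|<2\ell$, where $\ell\in\{1/2,1,2,\dots\}$. Tameness gives $\ell\le32d$, so there are at most $2\log_2(128d)$ classes.

If $u\prec v$ belong to the same class, (10) gives $|v|-|u|<\ell+1/2\le2\ell$. Hence, the nodes of a class whose lengths agree modulo the integer $2\ell$ form an antichain. Each such antichain has at most $32d/\ell$ nodes, so each class has at most $64d$ nodes. There are thus at most $128d\log_2(128d)$ heavy relevant nodes.

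We now count the light relevant nodes. For each node $u$ that has a light relevant descendant, let $t(u)$ be the largest distance from $u$ to such a descendant. By (10), $x_u>t(u)-1$. Moreover, $u\prec u'$ implies $t(u)>t(u')$ when both are defined.

For each $t\ge2$, the nodes with $t(u)=t$ therefore form an antichain of heavy nodes, of size at most $32d/(t-1)$. Summing over $t$ gives at most $32d(1+\ln d)$ such nodes. Every light relevant node of length at least three is one of the four grandchildren of such a node. Only six nodes have length at most two.

The total is at most

$$128d\log_2(128d)+128d(1+\ln d)+6\le M$$

for $d\ge3$. ∎

Define a list $\mathcal L(\mathbf w)$ of pairs, independently of the secret. It contains $(r,\emptyset)$ for every slot $r$. If $\mathbf x$ is tame, it also contains $(r,v)$ for every $r\in\mathcal Q(\mathbf w)$ and every relevant $v$. By (8) and Lemma 6,

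$$|\mathcal L(\mathbf w)|\le kD+625k^2dM=(k+1)D.\tag{11}$$

*Lemma 7:* Fix $\mathbf w$, and let $\pi=(k+1)De^{-d}+64\cdot2^{-d}$. With probability at least $1-\pi$, the following holds for all true slots $r$ simultaneously. The reply of $\mathcal M\hat g_{r,\lambda}$ at $\mathbf w$ equals the reply of $\mathcal Mg_{r,v}$ for some $v$ with $(r,v)\in\mathcal L(\mathbf w)$.

*Proof:* Fix $r$, and put $\mathbf p=\operatorname{prox}_{g_{r,\lambda}}(\mathbf w)$ and $\gamma=g_{r,\lambda}(\mathbf p)$. We proceed in three steps.

*Step 1: If $\gamma\le16d$, then $\mathbf x$ is tame.* The $\mathbf x$-part of any subgradient of a piece of $g_{r,\lambda}$ has inner product at most $2(1+65d\omega)=2.4$ in absolute value with each $\mathbf u_v$. By (2),

$$|x_v-x_v(\mathbf p)|\le\tfrac14\quad\text{for every node }v.\tag{12}$$

If $\gamma\le16d$, then $A(\mathbf p)\le16d$. Hence, $\sum_{v\in\mathcal A}|x_v(\mathbf p)|\le16d$ for every antichain with at most $65d$ nodes. For heavy nodes, (12) gives $|x_v|\le2|x_v(\mathbf p)|$. So the bound in the definition of tameness holds for heavy antichains with at most $65d$ nodes.

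A heavy antichain with exactly $65d$ nodes would have sum at least $32.5d$, which is impossible. There are consequently no larger ones, and $\mathbf x$ is tame.

*Step 2: The reply of $\mathcal Mg_{r,\lambda}$ is on the list.* Suppose first that no piece $C_v$ with $v\preceq\lambda$ is active at $\mathbf p$. Then $g_{r,\lambda}=g_{r,\emptyset}$ near $\mathbf p$. By (2), the two functions have the same proximal point at $\mathbf w$, and thus give the same reply.

Otherwise, let $v$ be the longest prefix of $\lambda$ for which $C_v$ is active. Then $g_{r,\lambda}=g_{r,v}$ near $\mathbf p$, and again the proximal points and the replies agree. It remains to show that $(r,v)\in\mathcal L(\mathbf w)$.

We have $\gamma=C_v(\mathbf p)\le|x_v(\mathbf p)|$. Therefore,

$$\gamma\ge A(\mathbf p)\ge2|x_v(\mathbf p)|-16d\ge2\gamma-16d,$$

and $\gamma\le16d$. Step 1 shows that $\mathbf x$ is tame, and Lemma 4 gives $r\in\mathcal Q(\mathbf w)$. For $u\prec v$, the inequality $C_u(\mathbf p)\le C_v(\mathbf p)$ and (12) give (10). Thus $v$ is relevant.

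*Step 3: The secret pieces do not change the reply.* We exclude two events, neither of which depends on $r$.

The first is that the proximal point of some $g_{r',v}$ with $(r',v)\in\mathcal L(\mathbf w)$ has an exposed $\mathbf y$-part. These points do not depend on the secret. By (5) and (11), this event has probability at most $(k+1)De^{-d}$.

The second is that $\mathbf x$ is tame and $x_\lambda\ge d/2$. The leaves form an antichain, so a tame vector has at most 64 such leaves. This event has probability at most $64\cdot2^{-d}$.

Outside these events, $\mathbf y(\mathbf p)$ is not exposed, by Step 2. Also, $\gamma\ge-2d$. Indeed, if $\gamma<-2d$, then $\mathbf x$ is tame by Step 1, and $C_\lambda(\mathbf p)<-2d$ together with (12) gives $x_\lambda>d-1/4\ge d/2$.

Finally, $-x_v(\mathbf p)\le\gamma+|v|\le\gamma+2d$ for every $v\preceq\lambda$. Since $\theta\le d/(25d^3)$,

$$-\theta\langle\mathbf x^*,\mathbf x(\mathbf p)\rangle\le5d^2\theta(\gamma+2d)\le(\gamma+2d)/5 .$$

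Part 3) of Lemma 4 applies, and $\mathcal M\hat g_{r,\lambda}$ gives the same reply as $\mathcal Mg_{r,\lambda}$. Step 2 completes the proof. ∎

We can now prove the main theorem.

*Theorem 3:* For every $\beta\in(0,1/2)$ there are $c,s_0>0$ with the following property. Let $\beta n\le F<n/2$ and $s=\min\{\kappa,n,\sqrt m\}\ge s_0$. Consider any randomized algorithm that uses at most

$$\exp\big(c\sqrt{s/\ln s}\big)$$

rounds in the anonymous setting. There are regular losses satisfying Assumption 1, with $\mathbf w^*\ne\mathbf 0$, and an attack by $F$ fixed agents such that (9) holds with probability at least $0.99$.

*Proof:* Take $d=\lfloor c_1\sqrt{s/\ln s}\rfloor$. With constants depending only on $\beta$, both $D$ and the condition number (6) are $O(d^2\ln d)$. The dimension $dm_0+kD$ is $O(d^4)$. For a sufficiently small $c_1=c_1(\beta)$, the condition number is therefore at most $\kappa$, the dimension is at most $m$, and

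$$(k+1)D\le\beta n/2.\tag{13}$$

Distribute the $n-F$ regular agents among the $(k-1)D$ true slots, with at most

$$q=\Big\lceil\frac{n-F}{(k-1)D}\Big\rceil$$

agents per slot. An agent in slot $r$ holds $\mathcal M\hat g_{r,\lambda}$. We have already checked that these losses satisfy Assumption 1.

For each $(r,v)\in\mathcal L(\mathbf w)$, put $q$ copies of the reply of $\mathcal Mg_{r,v}$ into a multiset. By (11), (13), and $k-1\ge4/\beta$, its size is at most

$$q(k+1)D\le(1-\beta)n\Big(1+\frac2{k-1}\Big)+(k+1)D\le n .$$

Pad it with zero replies to obtain a multiset $G(\mathbf w)$ of size $n$. This multiset does not depend on the secret.

By Lemma 7, with probability at least $1-\pi$, the multiset of regular replies is contained in $G(\mathbf w)$. Multiplicities are respected because different slots use different pairs of the list. The $F$ adversaries then send the remaining $F$ elements, and the server observes exactly $G(\mathbf w)$.

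Apply Lemma 5 with $T\le e^{d/2}$. Since $D$ is polynomial in $d$ and $\ln2>1/2$, we have $T\pi+e^{-d}\le0.01$ for $s\ge s_0(\beta)$. The theorem follows with $c=c_1/4$. ∎

*Remark 2:* The attack in Theorem 3 does not need to know the minimizer or the regular losses. It reads the current regular replies and completes a list that is the same for all instances of the family. Both lower bounds remain valid if the server knows $\|\mathbf w^*\|$.

*Remark 3:* The lower bounds concern stateless agents evaluated at one common model per round. They do not cover local training, momentum stored by the agents [12], or SETA itself, whose self-trust rule lets each agent retain its own state. They show that some departure from the anonymous stateless design is necessary for a polynomial guarantee. They do not show that any of these three mechanisms is sufficient.

*Corollary 1:* Fix $\beta\in(0,1/2)$. Let $F=\lceil\beta n\rceil$, $\kappa\le n\le\kappa^{O(1)}$, and $m\ge\kappa^2$. As $\kappa\to\infty$, the worst-case number of rounds needed to halve the initial error under Assumption 1, with success probability at least $2/3$, obeys the bounds of Table I. In particular, no polynomial-round algorithm in the anonymous or mobile setting is guaranteed to come within half the initial error of the hypercube of [1].

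*Proof:* The upper bounds follow from Theorem 1 with $\varepsilon=1/2$. The mobile version of Algorithm 1 does not use the senders. The lower bounds follow from Theorems 2 and 3, in both of which $s=\kappa$. The last statement follows from Remark 1. ∎

## VI. Conclusion

We studied resilient FL with stateless agents, one broadcast model per round, and smooth strongly convex losses with a common minimizer. For a fixed adversarial fraction and polynomially large $n$ and $m$, tracking fixed adversaries gives a polynomial number of rounds. Ignoring the senders raises this number to an exponential in $\sqrt\kappa$, and mobile adversaries raise it to an exponential in $\kappa$, up to logarithmic factors in both exponents. No choice of anonymous filter or server-side processing avoids this worst-case cost.

The constants in the lower bounds were not optimized. The remaining logarithmic factors, the sharp dependence on $F/n$, and the case of a bounded number of agents are not settled here.
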